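# Fast Rates under Smoothed Distributions: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions for learning faster than $n^{-1/2}$, such as the central condition of van Erven, Grünwald, Mehta, Reid and Williamson, are assumptions about an unknown distribution. We determine what can be guaranteed without them once an arbitrary distribution is reweighted by a random factor $e^g$, with $|g|\le\sigma$, drawn before the data. For every bounded loss class, under the best law for $g$, the largest expected generalization gap of any algorithm is
$$\max_{1\le m\le n}\ \frac{m\,t_m}{\sigma n+\sqrt{mn}}$$
up to a universal power of $\log n$. Here $t_m$ is the largest margin at which the convex hull of the excess losses shatters $m$ points. The same expression is the minimax rate of proper learning for the worst model in that hull, and empirical risk minimization attains it. For constant $\sigma$ it equals hereditary discrepancy divided by $n$, again up to logarithms. The numbers $t_m$ also determine the best constant in the central condition after smoothing a distribution on $n$ points. No convexity, margin, entropy or well-specification assumption is made.

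**Keywords:** statistical learning theory, fast rates, central condition, smoothed analysis, discrepancy

## 1. Introduction

Vapnik and Chervonenkis (1971) showed that a combinatorial property of a class decides how far empirical risks can stray from true risks. Their theory applies to every algorithm that selects from the class, and it comes with a converse. It does not give rates below $n^{-1/2}$: two hypotheses of equal risk already produce a selection bias of that order.

Faster rates have therefore been sought through conditions on the distribution. Van Erven et al. (2015) unified many of them in the *central condition*, which they presented as a step towards a characterization of fast rates. They also asked for minimax results within the class of proper algorithms. Some restriction on the distribution is unavoidable. For any class of classifiers with an infinite Littlestone tree, no fixed rate $o(n^{-1/2})$ holds for all distributions, even with distribution-dependent constants (Hanneke and Moran, 2026).

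A tie between two hypotheses disappears when the distribution is slightly perturbed. A rich class, however, may have near-ties that survive every perturbation. In the spirit of smoothed analysis (Spielman and Teng, 2004), we ask how much of the slow rate survives, and answer the question for every bounded class.

There are several precursors. Mendelson and Williamson (2002) and Mendelson (2008) obtain fast rates for squared loss when the target avoids the points with several best approximations. Drusvyatskiy et al. (2016) prove quadratic growth after generic linear perturbations of finite-dimensional semialgebraic problems. Russo and Zou (2016) bound selection bias by restricting the information an algorithm uses, whereas we allow any algorithm. Technically, the closest work is that of Dadush et al. (2018). They show that Gaussian factorizations characterize hereditary discrepancy in any norm, up to logarithms of the dimension. Our main technical result is a counterpart for sampling from an arbitrary distribution, with logarithms of the sample size only.

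### 1.1 The Main Results and Their Interest

- **Generalization** (Theorem 2.3). One formula gives the smoothed generalization gap for every bounded class, sample size and perturbation size. *Interest:* this characterization covers all algorithms and continues below $n^{-1/2}$, down to $1/n$.

- **Proper learning** (Theorem 2.3). The formula bounds the smoothed excess risk of empirical risk minimization (ERM) for every model in the convex hull of the class. For the worst such model, no proper algorithm does better. *Interest:* this identifies, up to logarithms, the regularity of the losses that is needed to guarantee fast rates after smoothing.

- **Inference after selection** (Corollary 4.2). When the formula is small compared with $n^{-1/2}$, the studentized generalization gap of every algorithm is nearly standard normal. *Interest:* ordinary confidence intervals then need no correction for selection.

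- **The central condition** (Theorem 6.1). Smoothing produces the condition, with an optimal constant on finite sample spaces up to logarithms. *Interest:* the condition is derived rather than assumed.

## 2. Setting and Overview of Results

### 2.1 Decision Problems and Smoothings

Let $\mathcal F$ be a model with measurable losses $\ell_f:\mathcal Z\to[0,1]$. To avoid measurability questions, all models are countable. We write $Pk$ for $\int k\,dP$ and $\mathbb P_n$ for the empirical distribution of an i.i.d. sample of size $n\ge2$. Algorithms may be randomized. An algorithm is *proper* if its output lies in the model.

Let $\mathcal K$ be the symmetric convex hull of the constant function $1$ and the excess losses $\ell_f-\ell_{f'}$. Its members take values in $[-1,1]$. Any $\mathcal G\subseteq\mathcal K$ can be regarded as a model whose members are their own loss functions. In particular, $\mathcal F$ corresponds to $\{\ell_f-\ell_{f_0}:f\in\mathcal F\}$ for a fixed $f_0$. To fix the scale, we assume that some excess loss takes two values at least $1/2$ apart. Only the lower bounds use this.

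The *tilt* of $P$ by a bounded function $g$ is $dP_g=e^g\,dP/Pe^g$. For $0\le\sigma\le1$, a *$\sigma$-smoothing* is the law $\nu$ of a random function with $\|g\|_\infty\le\sigma$.

A smoothing may depend on the class, on $n$ and on a reference distribution $P$. An adversary who knows $\nu$ then chooses $Q$ from
$$\mathcal N(P)=\{P_h:\|h\|_\infty\le2\}.$$
Finally $g\sim\nu$ is drawn once, and the sample is drawn from $Q_g$. Algorithms do not observe $g$. Expectations are over $g$, the sample and any internal randomness.

**Definition 2.1 (Smoothed rates).** Let
$$\mathrm{Gap}_n(\sigma)=\sup_P\ \inf_\nu\ \sup_{Q\in\mathcal N(P)}\ \sup_{\hat f}\ \bigl|\mathbf E\,(Q_g-\mathbb P_n)\ell_{\hat f}\bigr|,$$
$$\mathrm{Risk}_n(\sigma)=\sup_{P,\ \mathcal G\subseteq\mathcal K}\ \inf_{\nu,\ \hat k}\ \sup_{Q\in\mathcal N(P)}\ \mathbf E\Bigl[Q_g\hat k-\inf_{k\in\mathcal G}Q_gk\Bigr].$$
Here $\nu$ ranges over $\sigma$-smoothings, and $\hat f$ and $\hat k$ over proper algorithms for $\mathcal F$ and $\mathcal G$.

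Throughout, $c$ and $C$ are positive universal constants and $L$ is a factor of the form $C(\log 2n)^C$. All three may change from line to line.

### 2.2 Main Concept: The Shattering Profile

**Definition 2.2.** Let $t_m$ be the supremum of all $t\ge0$ for which there are points $z_1,\dots,z_m$ with
$$\{(k(z_1),\dots,k(z_m)):k\in\mathcal K\}\supseteq[-t,t]^m.$$
Put
$$D(n)=\max_{m\le n}mt_m,\qquad \Psi_n(\sigma)=\max_{m\le n}\frac{mt_m}{\sigma n+\sqrt{mn}}.$$

The sequence $t_m$ is nonincreasing, and $t_1=1$. Also $t_2\ge1/8$: subtract from the excess loss in our scale assumption the midpoint of its two values, and divide by two.

**Theorem 2.3.** *For every model, every $n\ge2$ and every $\sigma\in[0,1]$,*
$$c\,\Psi_n(\sigma)\le\mathrm{Gap}_n(\sigma)\le L\,\Psi_n(\sigma),\qquad c\,\Psi_n(\sigma)\le\mathrm{Risk}_n(\sigma)\le L\,\Psi_n(\sigma).$$
*For each $P$, a single smoothing achieves both upper bounds. The second is achieved, for every $\mathcal G\subseteq\mathcal K$, by any algorithm that minimizes empirical risk to within $1/n$.*

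At $\sigma=0$ this is the known relation between uniform convergence and shattering (Mendelson and Vershynin, 2003), with worse logarithms. At $\sigma=1$ we have $\Psi_n(1)\asymp D(n)/n$.

**Example 2.4 (Three regimes).** If $t_m\asymp m^{-a}$ and $\sigma\ge n^{-1/2}$, then
$$\Psi_n(\sigma)\asymp\begin{cases}n^{-a},&a\le1/2,\\ \sigma^{1-2a}n^{-a},&1/2\le a\le1,\\ 1/(\sigma n),&a\ge1.\end{cases}$$
Smoothing gains nothing in the first regime and gives a fast rate in the third. A ball of $s$-Hölder losses on $[0,1]^d$ has $a=s/d$. Disjoint bumps give the lower bound on $t_m$, and the sup-norm entropy $O(t^{-d/s})$ gives the upper bound. Smoothing thus changes the exponent of the rate from $\min\{s/d,1/2\}$ to $\min\{s/d,1\}$.

**Example 2.5 (Classification).** By Corollary 3.2, $D(n)$ agrees with the hereditary discrepancy of the class up to a factor $L$. Fix $\sigma>0$ and $d\ge2$, and ignore logarithms. Known discrepancy bounds (Matoušek, 1999) then give a smoothed gap of order $n^{-1/2-1/(2d)}$ for halfspaces in $\mathbb R^d$, and at most this order for VC dimension $d$. For axis-parallel boxes, and for decision trees of bounded size in $\mathbb R^d$, the order is $1/n$.

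### 2.3 Plan of the Paper

Section 3 states a decomposition theorem, proved in the appendix. Section 4 derives the upper bounds from it, and Section 5 proves the lower bounds. Section 6 treats the central condition.

## 3. Splitting a Class into a Gaussian Part and a Remainder

For functions $r_k$ indexed by $k\in\mathcal K$, write
$$\rho_N^P(r)=\mathbf E\sup_{k\in\mathcal K}\Bigl|\sum_{i=1}^N\varepsilon_ir_k(Z_i)\Bigr|,$$
where the $Z_i\sim P$ and the uniform signs $\varepsilon_i$ are independent. For vectors $v_k$, write $w(v)=\mathbf E\sup_k|\langle G,v_k\rangle|$ with $G$ standard Gaussian. Note that $|v_k|\le\sqrt{\pi/2}\,w(v)$.

**Theorem 3.1.** *For all $P$, $n$ and $\sigma$ there are a measurable map $u$ from $\mathcal Z$ into a finite-dimensional Euclidean unit ball and a decomposition*
$$k=\langle v_k,u\rangle+r_k\qquad(k\in\mathcal K),$$
*linear in $k$, such that*
$$w(v)\le L\sigma n\Psi_n(\sigma),\qquad \rho_n^P(r)\le Ln\Psi_n(\sigma).$$

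On $n$ points the remainder can be removed. This recovers, with weaker logarithms, the factorization of Dadush et al. (2018). Define
$$\operatorname{disc}(n)=\sup_{A\subseteq\mathcal Z,\ |A|\le n}\ \min_{\varepsilon\in\{\pm1\}^A}\ \sup_{k\in\mathcal K}\Bigl|\sum_{z\in A}\varepsilon_zk(z)\Bigr|.$$

**Corollary 3.2.** *On any set of at most $n$ points one can write $k=\langle v_k,u\rangle$ with $|u|\le1$ and $w(v)\le LD(n)$. Moreover, $D(n)\le\operatorname{disc}(n)\le LD(n)$.*

*Proof.* One point is trivial and $D$ is nondecreasing, so suppose there are exactly $n$ points. Apply Theorem 3.1 to their uniform distribution with $\sigma=1$. Each point occurs in a sample of size $n$ with probability at least $1/2$. Keeping only first occurrences and applying Jensen's inequality gives
$$\mathbf E\sup_k\Bigl|\sum_z\varepsilon_zr_k(z)\Bigr|\le2\rho^P_n(r).$$
Replacing signs by Gaussians costs a factor $C\sqrt{\log2n}$. So we may append the coordinate vector of $z$ to $u(z)$, append $(r_k(z))_z$ to $v_k$, and rescale by $\sqrt2$.

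Points shattered with margin $t$ have discrepancy at least $t$ times their number, so $D(n)\le\operatorname{disc}(n)$. Conversely, Banaszczyk (1998) proved that vectors in the unit ball have a signed sum in $5A$ whenever $A$ is closed and convex with Gaussian measure at least $1/2$. Apply this to the vectors $u(z)$ and $A=\{x:\sup_k|\langle x,v_k\rangle|\le2w(v)\}$. ∎

## 4. Smoothing Implies Fast Rates

Fix $P,n,\sigma$, abbreviate $\Psi=\Psi_n(\sigma)$, and take the decomposition of Theorem 3.1. Our smoothing is
$$g(z)=\tau\langle G,u(z)\rangle\ \text{ clipped to }[-\sigma,\sigma],\qquad \tau=\frac{\sigma}{2\sqrt{\log2n}}.\tag{1}$$

The idea is Bayesian. Posterior expectations are unaffected by selection (Dawid, 1994), and under the prior (1) the posterior expected risks are uniformly close to the empirical risks. We show this by an integration by parts familiar from conjugate priors (Diaconis and Ylvisaker, 1979) and from fingerprinting lower bounds in privacy (Lyu and Talwar, 2024).

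**Theorem 4.1.** *Let $Q\in\mathcal N(P)$, let $\hat k$ be any algorithm with values in a model $\mathcal G\subseteq\mathcal K$, and put $W=\sqrt n\,(Q_g-\mathbb P_n)\hat k$. For every continuously differentiable $\psi$, possibly depending on the sample and on $\hat k$, with $|\psi|,|\psi'|\le1$,*
$$\bigl|\mathbf E[W\psi(W)-\operatorname{Var}_{Q_g}(\hat k)\,\psi'(W)]\bigr|\le L\sqrt n\,\Psi.\tag{2}$$
*With the same smoothing, every algorithm using $N\le n$ observations satisfies*
$$\bigl|\mathbf E(Q_g-\mathbb P_N)\hat k\bigr|\le Ln\Psi/N.\tag{3}$$

*Proof.* Let $\chi(z)$ indicate that $|\tau\langle G,u(z)\rangle|<\sigma$. Put $b=\chi\langle v_{\hat k},u\rangle$ and $\zeta=\hat k-b$, so that
$$\zeta=r_{\hat k}+(1-\chi)\langle v_{\hat k},u\rangle.$$

We first bound $\zeta$. We have $Q_g\le\beta P$ with $\beta=e^6$, so $P$ is a mixture in which $Q_g$ has weight $1/\beta$. Among $\lceil\beta n\rceil$ draws from $P$, at least $n$ come from this component with probability at least $1/2$. Since $\rho_N$ is nondecreasing and subadditive in $N$,
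$$\rho_n^{Q_g}(r)\le C\rho_n^P(r).\tag{4}$$
Khintchine's inequality gives $P|r_k|\le\sqrt{2/n}\,\rho_n^P(r)$. If $\sigma>0$, each point is clipped with probability at most $n^{-2}$, so
$$\mathbf E\,\mathbb P_N(1-\chi)=\mathbf E\,Q_g(1-\chi)\le Cn^{-2}.$$
Also $|v_k|\le Ln\Psi$. Together with symmetrization, these bounds yield
$$\mathbf E|(Q_g-\mathbb P_N)\zeta|\le Ln\Psi/N,\qquad \mathbf E\,Q_g|\zeta|\le L\sqrt n\,\Psi.\tag{5}$$
If $\sigma=0$ then $v=0$, so (5) holds with $\zeta=\hat k$ and already proves the theorem.

Let $\sigma>0$, and condition on the sample and the algorithm's randomness. The density of $G$ is then proportional to
$$\exp\bigl(-|G|^2/2+n\mathbb P_ng-n\log Qe^g\bigr).$$
It is locally Lipschitz and has Gaussian tails. Almost everywhere, its logarithmic derivative in the direction $v_{\hat k}$ is $-\langle G,v_{\hat k}\rangle-n\tau(Q_g-\mathbb P_n)b$. The derivative of $W$ in that direction is $\sqrt n\,\tau\operatorname{Cov}_{Q_g}(\hat k,b)$. Integration by parts gives
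$$\mathbf E\bigl[\psi(W)\sqrt n\,(Q_g-\mathbb P_n)b-\psi'(W)\operatorname{Cov}_{Q_g}(\hat k,b)\bigr]=-\frac{\mathbf E[\psi(W)\langle G,v_{\hat k}\rangle]}{\tau\sqrt n}.$$
The right side has absolute value at most $w(v)/(\tau\sqrt n)\le L\sqrt n\,\Psi$. By (5), replacing $b$ with $\hat k$ changes the left side by at most $L\sqrt n\,\Psi$. This proves (2).

With $N$ observations and $\psi=1$, the same identity gives $|\mathbf E(Q_g-\mathbb P_N)b|\le w(v)/(\tau N)$. Now (3) follows from (5). ∎

*Proof of the upper bounds in Theorem 2.3.* Apply (3) to $\hat k=\ell_{\hat f}-\ell_{f_0}$. The fixed function $\ell_{f_0}$ has expected gap zero, so $\mathrm{Gap}_n(\sigma)\le L\Psi$. For ERM over $\mathcal G$,
$$\mathbf E[\mathbb P_n\hat k\mid g]\le\inf_{\mathcal G}Q_gk+1/n.$$
Since $1/n\le2\Psi$, (3) bounds its expected excess risk by $L\Psi$. ∎

Summing over $N\le n$ also gives an online statement: on data from $Q_g$, follow-the-leader has expected cumulative excess risk at most $Ln\Psi$ in $n$ rounds.

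A small expected gap could in principle conceal large fluctuations. The next result rules this out.

**Corollary 4.2 (Inference after selection).** *Let $\hat s^2$ be the empirical variance of $\hat k$, and let $\Phi$ be the standard normal distribution. For every algorithm as in Theorem 4.1, every $s_0\in(0,1]$ and every Borel set $A$,*
$$\bigl|\Pr(W/\hat s\in A,\ \hat s\ge s_0)-\Phi(A)\Pr(\hat s\ge s_0)\bigr|\le L\sqrt n\,\Psi/s_0^2.$$

*Proof.* Symmetrization, contraction and Theorem 3.1 at $\sigma=0$ give
$$\mathbf E|\hat s^2-\operatorname{Var}_{Q_g}(\hat k)|\le L\Psi_n(0)\le L\sqrt n\,\Psi.$$
Hence (2) holds with $\hat s^2$ in place of the variance.

For continuous $\varphi:\mathbb R\to[0,1]$, Stein's equation $F'(x)-xF(x)=\varphi(x)-\Phi\varphi$ has a solution with $|F|,|F'|\le2$ (Stein, 1986). Apply (2) to
$$\psi(x)=\frac{s_0^2}{2\hat s}\,F(x/\hat s)\,\mathbf 1\{\hat s\ge s_0\}.$$
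This proves the bound for continuous test functions, and these determine total variation. ∎

The corollary concerns risk differences. To cover risks themselves, add the zero loss to the class.

## 5. No Smoothing Does Better

We prove the lower bounds in Theorem 2.3. Since $t_2\ge1/8$, some $2\le m\le n$ attains at least $\Psi/8$ in Definition 2.2. Put $p=\lfloor m/2\rfloor$ and $t=t_m/2$. There are distinct points $z_i^\pm$, $i\le p$, and functions $k_s\in\mathcal K$ with
$$k_s(z_i^\pm)=\pm ts_i\qquad(s\in\{\pm1\}^p).\tag{6}$$
Let $P$ be uniform on these points. It suffices to prove lower bounds of order $tp/(\sigma n+\sqrt{pn})$.

We use a standard moment fact. Let $Y$ be a sum of independent centered variables bounded by $4$, with variance $V\ge c$. Then $\mathbf EY^4\le CV^2$, so by the Paley–Zygmund inequality
$$\Pr(|Y|\ge\sqrt V/2)\ge c.\tag{7}$$

### 5.1 Overfitting at Every Tilt

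Take $Q=P$ and fix any $g$ with $\|g\|_\infty\le\sigma$. Let $\theta_i=P_g(z_i^+)-P_g(z_i^-)$, and let $X_i$ be its empirical counterpart. Then $|\theta_i|\le C_1\sigma/p$ for a universal $C_1$, and $\operatorname{Var}(X_i)\asymp1/(np)$. Put
$$R=2C_1\sigma/p+(np)^{-1/2}.$$
Choose random signs $\hat s_i$ whose conditional means $\bar s_i$ are $X_i/R$ clipped to $[-1,1]$. Since $|\theta_i/R|\le1/2$, (7) gives
$$\begin{aligned}\mathbf E(X_i-\theta_i)\hat s_i&=\mathbf E(X_i-\theta_i)(\bar s_i-\theta_i/R)\\&\ge\mathbf E\min\Bigl\{\frac{(X_i-\theta_i)^2}R,\frac{|X_i-\theta_i|}2\Bigr\}\ge\frac c{npR}.\end{aligned}$$
Thus $\mathbf E(\mathbb P_n-P_g)k_{\hat s}\ge ct/(nR)\ge c\Psi$ for every $g$, and hence under every smoothing.

Up to an additive constant, each member of $\mathcal K$ is a difference of two mixtures of losses $\ell_f$. The quantity just bounded is therefore the difference between the expected gaps of two randomized algorithms with values in $\mathcal F$. One of the two gaps has absolute value at least $c\Psi$. ∎

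### 5.2 All Proper Algorithms

Let $\mathcal G=\{k_s\}$, $\kappa=c_0\sqrt{p/n}$ and $R=2\sigma+\kappa$, where $c_0\le1$ is a small constant. Draw $a_1,\dots,a_p$ independently and uniformly from $[-R,R]$, and let $Q=P_h$ with $h(z_i^\pm)=\pm a_i/2$. Then $Q\in\mathcal N(P)$.

For fixed $g$, the log-odds
$$\lambda_i=\log\frac{Q_g(z_i^+)}{Q_g(z_i^-)}=a_i+g(z_i^+)-g(z_i^-)\tag{8}$$
are independent. Each is uniform on an interval of length $2R$ that contains $[-\kappa,\kappa]$.

The excess risk is a sum over coordinates, and a wrong sign in coordinate $i$ costs at least $ct|\lambda_i|/p$. Replacing $\lambda_i$ by $-\lambda_i$ swaps two probabilities and leaves the others unchanged. If $|\lambda_i|\le\kappa$, the two laws of the sample have Kullback–Leibler divergence at most $Cn\kappa^2/p\le1/2$. By Pinsker's inequality, the two error probabilities of any algorithm sum to at least $1/2$.

Integrating over $\kappa/2\le|\lambda_i|\le\kappa$ and summing over $i$ gives average excess risk at least $ct\kappa^2/R\ge c\Psi$. This holds for every $g$. We may therefore average over $g\sim\nu$ and then choose a worst $h$. ∎

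## 6. The Central Condition under Smoothing

Following van Erven et al. (2015), $(\mathcal G,Q)$ satisfies the *$\eta$-central condition up to $\epsilon$* if some $k^*\in\mathcal G$ has
$$Q\,e^{\eta(k^*-k)}\le e^{\eta\epsilon}\qquad\text{for all }k\in\mathcal G.$$
The *strong* condition is the case $\epsilon=0$. Models in this section are finite, but no bound depends on their size.

**Theorem 6.1.** *Let $0<\sigma\le1$.*

1. *Every set of at most $n$ points has a $\sigma$-smoothing with the following property. For all $Q$ on that set, all $\mathcal G\subseteq\mathcal K$ and all $\eta>0$, the strong $\eta$-central condition fails for $(\mathcal G,Q_g)$ with probability at most $L\eta D(n)/\sigma$.*

2. *There are $P$ on at most $n$ points and $\mathcal G\subseteq\mathcal K$ with the following property. For every $\sigma$-smoothing and $\eta>0$, some $Q\in\mathcal N(P)$ makes the strong condition hold with probability at most $\exp(-c\eta D(n)/\sigma)$.*

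3. *Let $P$ be arbitrary and use the smoothing (1). For all $Q\in\mathcal N(P)$, $\mathcal G\subseteq\mathcal K$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the $\eta$-central condition holds up to $\epsilon$, where $\epsilon=L\Psi_n(\sigma)/\delta$ and $\eta=c/(n\epsilon)$.*

Parts 1 and 2 locate the threshold for the strong condition at $\eta\approx\sigma/D(n)$. Part 1 rests on the following lemma. Its proof adapts the injection in Ta-Shma's (2015) proof of the isolation lemma.

**Lemma 6.2.** *Suppose that $k_i=\langle v_i,u\rangle$ for all $k_i\in\mathcal G$, with $u$ bounded, and let $w=\mathbf E\max_i|\langle G,v_i\rangle|$. For every $Q$, the pair $(\mathcal G,Q_{\langle G,u\rangle})$ satisfies the strong $\eta$-central condition with probability at least $\exp(-\eta w-\eta^2w^2)$.*

*Proof.* Keep only one of any functions that agree $Q$-almost surely. Put $M(x)=Qe^{\langle x,u\rangle}$. The condition holds with comparator $k_i$ precisely when $G$ lies in
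$$A_i=\{x:M(x+\eta v_i-\eta v_j)\le M(x)\text{ for all }j\}.$$
These sets are disjoint. At a point of $A_i\cap A_j$, the tilted expectation of $\cosh(\eta(k_i-k_j))$ would be at most $1$, which forces $k_i=k_j$ almost surely.

Let $I(x)$ be the first maximizer of $j\mapsto M(x-\eta v_j)$. If $I(x+\eta v_i)=i$, then $x\in A_i$. Shifting the Gaussian density gives
$$\sum_i\Pr(G\in A_i)\ge\sum_i\Pr\bigl(I(G+\eta v_i)=i\bigr)=\mathbf E\exp\Bigl(\eta\langle G,v_{I(G)}\rangle-\tfrac12\eta^2|v_{I(G)}|^2\Bigr).$$
Now use $|v_i|^2\le\pi w^2/2$ and Jensen's inequality. ∎

*Proof of Theorem 6.1.*

*Part 1.* Use Corollary 3.2 and set $g=\tau\langle G,u\rangle$, with $\tau$ as in (1). Lemma 6.2 applies with width $w\le LD(n)/\sigma$ and gives failure probability at most $2\eta w$. The event $\|g\|_\infty\le\sigma$ has probability at least $1/2$. Conditioning on it at most doubles the failure probability.

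*Part 2.* Use (6) with an $m\ge2$ for which $mt_m\ge D(n)/4$. Choose $h$ as in Section 5.2, but with $R=4\sigma$. Comparing $k^*$ with the function whose $i$th sign is reversed shows that the strong condition requires $|\lambda_i|\ge2\eta t$ for every $i$.

Given $g$, the $\lambda_i$ are independent and uniform on intervals of length $8\sigma$ containing $[-2\sigma,2\sigma]$. The requirement thus has probability zero if $\eta t>3\sigma$. Otherwise its probability is at most
$$\bigl(1-\tfrac12\min\{\eta t/\sigma,1\}\bigr)^p\le e^{-\eta pt/(6\sigma)}.$$
Average over $g$ and choose $h$.

*Part 3.* Let $k^*$ minimize $Q_gk$, and put
$$O_N=Q_gk^*-\mathbf E\bigl[\min_{\mathcal G}\mathbb P_Nk\mid g\bigr]\ge0.$$
By (3) applied to ERM, $\mathbf E[NO_N]\le Ln\Psi$. So with probability at least $1-\delta$, we have $O_N\le A/N$ for all powers of two $N\le n$, where $A=Ln\Psi/\delta\ge2$.

Fix such a $g$ and any $k\in\mathcal G$. Put $X=k-k^*$ and $\mu=Q_gX\in[0,2]$. Since $O_N\ge\mathbf E(\mathbb P_NX)_-$, we have $\mathbf E|\mathbb P_NX-\mu|\le2(A/N+\mu)$. Either $\operatorname{Var}X\le1/N$ or (7) applies. In both cases
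$$\operatorname{Var}X\le C(A^2/N+N\mu^2).$$
Choosing $N$ within a factor two of $\min\{n,A/\mu\}$ gives $Q_gX^2\le C_2A(\mu+A/n)$, with a universal $C_2\ge1$. For $\eta=1/(C_2A)$ we conclude that
$$Q_ge^{-\eta X}\le1-\eta\mu+\eta^2Q_gX^2\le e^{\eta A/n}.\qquad∎$$

## 7. Discussion and Open Problems

Without smoothing, $m$ points shattered with margin $t$ contribute $t\sqrt{m/n}$ to the selection bias. Smoothing reduces this to $tm/(\sigma n)$ when $m\le\sigma^2n$. Theorem 2.3 says that, up to logarithms, such configurations in the convex hull are the only obstruction to fast rates.

Three limitations remain.

1. The lower bound on the gap concerns $\mathcal F$ itself. The lower bounds on excess risk and on the central condition concern the worst model in its hull, and a particular model may be easier. Its own smoothed excess risk is not characterized here.
2. The smoothing depends on the class, the sample size and a reference distribution. Our guarantees are averages or probabilities over the perturbation, and they do not certify any individual distribution.
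3. The power of the logarithm is large. We do not know its optimal value.

## Appendix A. Proof of Theorem 3.1

We first approximate the class on a fixed sample. We then transfer the approximation to $P$, give it finite rank, and combine dyadic sample sizes. Until Section A.5, $2\le N\le2n$ and $T=1+\log_2N$. For an operator $A$ we write $\rho_N(A)$ for $\rho_N^P((Ak)_k)$.

### A.1 Standard Tools

We use the contraction principle and the usual comparison inequalities (Ledoux and Talagrand, 1991). In particular, the expected seminorm of a centered Gaussian vector increases with its covariance. For sums of $N$ terms, replacing signs by Gaussians costs at most a factor $C\sqrt{\log2N}$, and the reverse replacement at most $\sqrt{\pi/2}$.

We also need four published inequalities.

**(E)** (Mendelson and Vershynin, 2003.) For a class bounded by $1$, any probability measure and $0<s<1$, the logarithm of the $L_2$ covering number at radius $s$ is at most $C\operatorname{fat}(cs)\log(2/s)$. Here $\operatorname{fat}$ is the fat-shattering dimension.

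**(R)** (Rudelson, 1999; Oliveira, 2010.) Independent random vectors in a Hilbert space satisfy
$$\mathbf E\Bigl\|\sum_{i=1}^Nx_i\otimes x_i\Bigr\|\le2\Bigl\|\sum_{i=1}^N\mathbf E\,x_i\otimes x_i\Bigr\|+C\log(2N)\,\mathbf E\max_i|x_i|^2.$$

**(C)** (Tropp, 2012.) Let $Y_1,\dots,Y_m$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$. Then $\sum Y_i\succeq(m/2)I$ with probability at least $1-de^{-m/(8b)}$.

**(M)** (Markov's polynomial inequality.) A polynomial $f$ of degree at most $d$ satisfies $|f'(0)|\le4d^2\max_{[0,1/2]}|f|$.

### A.2 A Fixed Sample

Fix $z_1,\dots,z_N$. Let $B\subseteq\mathbb R^N$ be the closure of the restriction of $\mathcal K$ to these points, and put $\|x\|_*=\sup_{k\in B}\langle x,k\rangle$. The next construction follows the use of Gaussian projections for partial colouring by Rothvoss (2017).

**Lemma A.1.** *There is an odd map $\xi:\{\pm1\}^N\to\mathbb R^N$ such that, for all $a\in\mathbb R^N$ and all $i$,*
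$$\bigl(\mathbf E\|\xi(\varepsilon)\|_*^2\bigr)^{1/2}\le CT^2D(N),\qquad \mathbf E\langle a,\xi(\varepsilon)\rangle^2\le T^2|a|^2,\qquad \mathbf E\,\varepsilon_i\xi_i(\varepsilon)\ge\tfrac12.$$
*It depends measurably on the points and is equivariant under their permutations.*

*Proof.* Let $\gamma$ be standard Gaussian in $\mathbb R^N$. For a set $I$ of $m$ coordinates, put $s=C_0TD(N)/m$. Let $y$ be the Euclidean projection of $\gamma_I$ onto $s^{-1}B|_I$, and let $x=\gamma_I-y$, extended by zero outside $I$.

The map $\gamma\mapsto x$ is odd, monotone and $1$-Lipschitz. Optimality of the projection gives
$$\|x\|_*=s\langle x,y\rangle\le s|\gamma_I|^2/4,\qquad |y|^2\le\langle\gamma_I,y\rangle.\tag{9}$$

We claim that $\mathbf E\sum_{i\in I}|y_i|\le m/8$ if $C_0$ is large. Fix a small constant $\alpha$. If $\alpha s\ge1$, then $|y|\le\alpha\sqrt m$, which suffices. Otherwise $m\ge\alpha C_0$, and we use a net.

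A symmetric convex class that fat-shatters a set at scale $s'$ contains on that set the cube of half-side $s'/2$. To see this, take half-differences of functions realizing opposite patterns, and then their convex hull. Hence $\operatorname{fat}(s')\le2D(N)/s'$ for $B|_I$. By (E), $s^{-1}B|_I$ has a net of Euclidean radius $\alpha\sqrt m$ and log-cardinality $H\le Cm/(\alpha C_0)$. Taking $C_0$ large makes $H+1\le\alpha^2m$.

Let $Y$ be the largest absolute inner product of $\gamma_I$ with a normalized nonzero net point. Then $\mathbf EY^2\le C(H+1)$. Since $|y|\le|\gamma_I|$, approximating $y$ by a net point gives
$$\langle\gamma_I,y\rangle\le(|\gamma_I|+\alpha\sqrt m)Y+\alpha\sqrt m\,|\gamma_I|.$$
So $\mathbf E|y|^2\le C\alpha m$, and the claim follows for small $\alpha$.

At least half of the coordinates in $I$ therefore satisfy
$$\mathbf E\,x_i\operatorname{sign}\gamma_i\ge\sqrt{2/\pi}-1/4>1/2.$$
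For the others, this expectation is nonnegative by monotonicity.

Start with all coordinates, remove those for which the expectation is at least $1/2$, and repeat with the same $\gamma$. There are at most $T$ rounds. Let $X(\gamma)$ be the sum of the resulting vectors $x$, and set
$$\xi(\varepsilon)=\mathbf E[X(\gamma)\mid\operatorname{sign}\gamma=\varepsilon].$$
The first assertion follows from (9). The second follows from the Gaussian Poincaré inequality, since $X$ is odd and $T$-Lipschitz. The third holds by construction. The definition of $\xi$ involves no arbitrary choices and $\mathcal K$ is countably generated, which gives equivariance and measurability. ∎

### A.3 From the Sample to the Distribution

Call a kernel $\Pi$ *$b$-regular* if its operator norm on $L_2(P)$ is at most $b$ and, for all $z,z'$,
$$\|\Pi(z,\cdot)\|_2\le b\sqrt N,\qquad \|\Pi(\cdot,z')\|_2\le b\sqrt N,\qquad |\Pi(z,z')|\le bN.$$

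We obtain such a kernel from the first-order Hoeffding projection of $\xi$. The argument adapts Pisier's (1980) bound for the Rademacher projection. Because $\xi$ is supported on the sample, only logarithms of $N$ appear.

**Lemma A.2.** *There is a $4T$-regular kernel $\Pi$ such that*
$$\Bigl(\mathbf E\sup_{k\in\mathcal K}\Bigl|\sum_{i=1}^N\varepsilon_i(k-\Pi k)(Z_i)\Bigr|^2\Bigr)^{1/2}\le LD(N).$$

*Proof.* Apply Lemma A.1 to $Z_1,\dots,Z_N$, and let $M_{ji}=\mathbf E_\varepsilon\,\xi_j\varepsilon_i$. Then $\|M\|\le T$ and $M_{ii}\ge1/2$. Define
$$Uk(z)=\mathbf E\Bigl[\sum_jM_{j1}k(Z_j)\Bigm|Z_1=z\Bigr]=a(z)k(z)+\Gamma k(z),$$
where
$$a(z)=\mathbf E[M_{11}\mid Z_1=z]\in[\tfrac12,T],\qquad \Gamma(z,z')=(N-1)\,\mathbf E[M_{21}\mid Z_1=z,Z_2=z'].$$

The identity $N\langle f,Uh\rangle=\mathbf E\sum_{i,j}f(Z_i)M_{ji}h(Z_j)$ shows that $\|U\|\le T$, so $\|\Gamma\|\le2T$. Jensen's inequality and exchangeability give
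$$\|\Gamma(z,\cdot)\|_2^2\le(N-1)\,\mathbf E\Bigl[\sum_{j\ne1}M_{j1}^2\Bigm|Z_1=z\Bigr]\le NT^2.$$
The same holds in the other variable, and $|\Gamma|\le NT$. Thus $\Pi(z,z')=-\Gamma(z,z')/a(z)$ is $4T$-regular, and $k-\Pi k=Uk/a$. By contraction, it remains to bound the $L_2$ norm of
$$V=\sup_k\Bigl|\sum_i\varepsilon_iUk(Z_i)\Bigr|.$$
This variable is bounded, and we may assume that $\|V\|_2>0$.

Write $X_i=(Z_i,\varepsilon_i)$. Choose $k_X\in\mathcal K$ measurably with $\sum_i\varepsilon_iUk_X(Z_i)\ge V/2$, and put $h_X=Vk_X/\|V\|_2$. Obtain $X'$ from $X$ by keeping each $X_i$ independently with probability $q$ and resampling it otherwise. Consider the polynomial
$$\varphi(q)=\mathbf E\sum_j\xi_j(X')\,h_X(Z_j').$$
It has three properties.

*Its values are small.* By Lemma A.1 and the Cauchy–Schwarz inequality, $|\varphi|\le CT^2D(N)$ on $[0,1]$.

*Its derivative controls $V$.* For fixed $k$, oddness implies that $\sum_j\xi_j(X')k(Z'_j)$ has mean zero. Its conditional mean given $X_i'$ is $\varepsilon_i'Uk(Z_i')$. Hence only the cases with exactly one kept coordinate contribute to the derivative at zero:
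$$\varphi'(0)=\mathbf E\sum_i\varepsilon_iUh_X(Z_i)\ge\|V\|_2/2.$$

*Its coefficients have absolute sum at most $3NT$.* Split the $j$th term according to whether coordinate $j$ is kept, with weights $q$ and $1-q$. In each case, condition on $(X_j,X_j')$. Then $F=\xi_j$ and $H=h_X(Z_j')$ are scalar functions of the other $N-1$ coordinates of $X'$ and $X$, respectively. Their expected product is $\sum_dq^d\langle F_d,H_d\rangle$, where $F_d,H_d$ are the orthogonal Hoeffding components of order $d$. The absolute sum of these coefficients is at most $\|F\|_2\|H\|_2$. Its average over the conditioning is at most $T$, since $\mathbf E\xi_j^2\le T^2$ and $|h_X|\le V/\|V\|_2$. The two weights contribute a total factor $3$, and there are $N$ terms.

Now truncate $\varphi$ at degree $d=\lceil\log_2(3NT)\rceil$. This changes its values on $[0,1/2]$ by at most $1$. By (M),
$$\|V\|_2\le8d^2\bigl(CT^2D(N)+1\bigr)\le LD(N).\qquad∎$$

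### A.4 Finite Rank

**Lemma A.3.** *There is a bounded operator $\Lambda$ on $L_2(P)$ of rank at most $LN$ with $\rho_N(I-\Lambda)\le LD(N)$.*

*Proof.* Let $b=4T$. Split the singular value decomposition of $\Pi$ as $\Pi_1+\Pi_0$, where $\Pi_1$ contains the singular values above $1/2$. Then
$$\operatorname{rank}\Pi_1\le4\|\Pi\|_{\rm HS}^2\le4b^2N.$$
Put $\Lambda=(I-\Pi_0)^{-1}\Pi_1$. Then
$$I-\Lambda=(I+\Xi)(I-\Pi),\qquad \Xi=\Pi_0+\Pi_0(I-\Pi_0)^{-1}\Pi_0.$$

We have $\Pi_0=\Pi-\Pi\Pi_1^\dagger\Pi$, where the pseudoinverse $\Pi_1^\dagger$ has norm at most $2$. Also $\Pi_0=\Pi E=E'\Pi$ for orthogonal projections $E,E'$. Hence $\Xi=\Pi+\Pi Y\Pi$ with $\|Y\|\le4$. The kernel of $\Pi Y\Pi$ is $\langle\Pi(z,\cdot),Y\Pi(\cdot,z')\rangle$, so $\Xi$ is $b'$-regular with $b'=b+4b^2$.

Take two independent samples and put $H_{ij}=\Xi(Z_i,Z_j')/N$. Applying (R) to the rows, conditionally on the second sample, gives
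$$\mathbf E\|H\|^2\le\frac2N\,\mathbf E\Bigl\|\sum_j\Xi(\cdot,Z_j')^{\otimes2}\Bigr\|+CT\,\mathbf E\max_i\sum_jH_{ij}^2.$$
A second use of (R) bounds the first term by $CTb'^2$. Given $Z_i$, the sum $\sum_jH_{ij}^2/b'^2$ has independent terms in $[0,1]$ and mean at most $1$. Its exponential moment is thus at most $e^{e-1}$, so its expected maximum over $i$ is at most $CT$. Therefore $\mathbf E\|H\|^2\le L$.

Write $r_k=k-\Pi k$. Jensen's inequality and Gaussian comparison give
$$\begin{aligned}\rho_N(\Xi(I-\Pi))&\le\mathbf E\sup_k\Bigl|\sum_{i,j}\varepsilon_iH_{ij}r_k(Z_j')\Bigr|\\&\le C\sqrt T\ \mathbf E\Bigl[\|H\|\ \mathbf E_\varepsilon\sup_k\Bigl|\sum_j\varepsilon_jr_k(Z_j')\Bigr|\Bigr].\end{aligned}$$
The Cauchy–Schwarz inequality and Lemma A.2 finish the proof. ∎

### A.5 Combining the Scales

Put $J=\lceil\log_2n\rceil$ and $N_j=2^j$. For $1\le j\le J$, let $\Lambda_j$ be given by Lemma A.3 at sample size $N_j$. Let $\Lambda_0=0$ and $\Delta_j=\Lambda_j-\Lambda_{j-1}$. Since $\rho_{2N}\le2\rho_N$,
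$$\operatorname{rank}\Delta_j\le LN_j,\qquad \rho_{N_j}(\Delta_j)\le LD(N_j).$$

*Features for one scale.* Fix $j$ with $d=\operatorname{rank}\Delta_j>0$. Write $\Delta_jk=\langle c_k,\phi\rangle$, where the coordinates of $\phi:\mathcal Z\to\mathbb R^d$ are orthonormal in $L_2(P)$. The vectors $c_k$ are bounded. Put
$$M=2J\max\{d,N_j\},\qquad m=\lceil8(M+1)\log2d\rceil,$$
and choose $\delta>0$ with $\sqrt{m\delta}\,w(c)\le1$.

We downweight points of high leverage, as in Maronna's (1976) scatter estimator. By Brouwer's theorem on $\{\delta I\preceq\Sigma\preceq(1+\delta)I\}$, there is a matrix $\Sigma$ with
$$\Sigma=\delta I+P[\omega\phi\phi^\top],\qquad \omega=\min\{1,\ M/(\phi^\top\Sigma^{-1}\phi)\}.$$
Let $x=\sqrt\omega\,\Sigma^{-1/2}\phi$. Then $|x|^2\le M$, with equality where $\omega<1$, and $P[xx^\top]=I-\delta\Sigma^{-1}\preceq I$. Hence
$$P(\omega<1)\le d/M\le1/(2J).$$
Set $u_j=x/\sqrt M$ and $v_{j,k}=\sqrt M\,\Sigma^{1/2}c_k$. Then $|u_j|\le1$ and $\langle v_{j,k},u_j\rangle=\sqrt\omega\,\Delta_jk$.

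Apply (C) to the matrices $x(Z_i)x(Z_i)^\top+\delta\Sigma^{-1}$, $i\le m$. With probability at least $1/2$, their sum dominates $(m/2)I$. Gaussian comparison on this event, followed by contraction, gives
$$\sqrt{\frac m{2M}}\ w(v_j)\le2\,\mathbf E\sup_k\Bigl|\sum_{i=1}^m\gamma_i\Delta_jk(Z_i)\Bigr|+\sqrt{m\delta}\,w(c).$$
Since $2M\le m\le LN_j$, subadditivity yields
$$w(v_j)\le LD(N_j).\tag{10}$$
Moreover, (R) gives $\mathbf E\|\sum_{i\le n}u_j(Z_i)^{\otimes2}\|\le2n/M+C\log2n$. Another Gaussian comparison then shows
$$\rho_n^P(\langle v_j,u_j\rangle)\le L\sqrt{n/N_j}\,D(N_j).\tag{11}$$

*Choosing the scales.* Since $t_m$ is nonincreasing, every $N\le2n$ satisfies
$$D(N)\le2(\sigma n+\sqrt{Nn})\,\Psi_n(\sigma).$$
If $N_j\le\sigma^2n$, then (10) is at most $L\sigma n\Psi_n(\sigma)$. Otherwise (11) is at most $Ln\Psi_n(\sigma)$. Also $\rho_n(I-\Lambda_J)\le Ln\Psi_n(\sigma)$.

Let $A$ be the set on which the weights $\omega$ of all scales equal $1$. Then $P(A)\ge1/2$, and almost everywhere on $A$,
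$$k=\sum_{j=1}^J\langle v_{j,k},u_j\rangle+(I-\Lambda_J)k.$$
For the scales with $N_j\le\sigma^2n$, concatenate the vectors $u_j\mathbf 1_A/\sqrt J$ into $u$ and the vectors $\sqrt J\,v_{j,k}$ into $v_k$. Put all other terms, multiplied by $\mathbf 1_A$, in the remainder. This proves the required bounds for the class $\{k\mathbf 1_A\}$.

*Covering the sample space.* Repeat the construction with $P$ conditioned on the complement of $A$, and continue for at most $J$ rounds. For functions supported on a set $S$, we have $\rho_n^P\le\rho_n^{P(\cdot\mid S)}$, by conditioning on which observations fall in $S$.

The feature maps from different rounds have disjoint supports, so their concatenation still has norm at most $1$. The widths and the remainder bounds add. The uncovered set has probability at most $1/n$. Assigning it to the remainder costs at most $1\le2n\Psi_n(\sigma)$. This proves Theorem 3.1. ∎
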